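# Sparse Learning-to-Rank without a Sparsity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse ranking models are usually justified by assuming that few features matter. We show that, in two general settings, this assumption is unnecessary: what a dense method can learn from $n$ relevance judgments already fits into about $n$ features. 1) For Gaussian features with any covariance and any labels, we compute feature weights from unlabeled data such that every model trained with a symmetric convex regularizer has weighted $\ell_1$ norm $O(\sqrt n)$. One efficient sparse algorithm then matches the test loss of all these regularizers, each optimally tuned. 2) When the true coefficients are independent Gaussians with arbitrary variances, we prove under every feature distribution that a sparse linear model matches the ranking error of every learner that uses $n$ judgments. For Gaussian features, $\ell_1$ constrained training finds such a model. The comparisons hold up to an additive $\epsilon$. The numbers of features and judgments are linear in $n$, up to factors polynomial in $1/\epsilon$ and in the logarithm of the dimension.

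**Index Terms**—Learning-to-rank, sparse models, regularization, instance-wise comparison

## 1 Introduction

A ranking model with few features is cheap to evaluate and easy to inspect. Lai et al. [1] asked how sparsity affects its accuracy. They compared their $\ell_1$ constrained algorithm, FenchelRank, with an $\ell_2$ regularized algorithm that uses the same loss, and with other linear and nonlinear rankers. The sparse models were competitive on all five data sets and significantly better on some. The explanation they offered is that a few strong features dominate.

That explanation gives no guarantee when relevance depends on many weak, correlated features. The "bet on sparsity" principle [4] suggests that little is lost even then, because no method does well on dense problems. Taken literally, the principle is false, since $\ell_2$ regularization can learn a dense model from few examples when the features are correlated. The question is whether a sparse method can always keep up.

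An informal example suggests that it can. Let each of many features be $x_j=\gamma z+\zeta_j$, where $z$ determines relevance and the $\zeta_j$ are independent noise. The best model weights all features equally, and an accurate model needs about $1/\gamma^2$ of them. But an $\ell_2$ regularized learner also needs about $1/\gamma^2$ examples to reach a small loss. With fewer, it is cheaper to memorize the labels using the noise. So the number of features needed equals the number of examples needed.

We prove that this is a general phenomenon. Below, $m$ is the number of features, and $\tilde O$ hides factors polynomial in $\ln m$ and $1/\epsilon$. Our contributions are the following.

1) For Gaussian features, we give a polynomial-time algorithm that uses $\tilde O(n)$ judgments and $\tilde O(n)$ features. Its test loss is at most $\epsilon$ above that of every model trained on $n$ documents with any symmetric convex regularizer (Theorem 1). There is no condition on the covariance or the labels.

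2) For random coefficients, we compare with all learners, including nonlinear, active and Bayes-optimal ones. Under any feature distribution, $O(n/\epsilon^8)$ features suffice to match their ranking error (Theorem 2). For Gaussian features, this error is attained efficiently from $\tilde O(n)$ judgments (Theorem 3).

3) We show that the first result is false for the ordinary $\ell_1$ penalty, and that the second is false for fixed coefficients (Section 8).

## 2 Related Work

Sparse learning-to-rank with the $\ell_1$ norm was studied in [2], [1]. The dense baseline in [1] is RankSVM-Primal [3]. These papers compare accuracies experimentally. The theoretical work closest to ours falls into three classes.

The first class analyzes $\ell_1$ methods against a comparator that is assumed to be sparse or to have a small $\ell_1$ norm [6], [7]. Ng [5] showed that, on such problems, rotationally invariant learners may need a sample linear in $m$ where a logarithmic one suffices. Dalalyan et al. [8] bound the Lasso's error through the distances of the features from the span of a subset. Kelner et al. [9] rescale features without labels to recover sparse signals in the presence of latent variables. Our weights are related to both ideas. The difference is that we derive the norm bound on the comparator from the fact that it was learned.

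The second class compares learners on every instance. Principal component regression is never much worse than ridge regression [10], and neither is gradient descent [11]. All of these methods are rotationally invariant. Celentano and Montanari [12] study symmetric convex penalties for isotropic designs, and Lecué and Shang [13] contrast the feature subspaces used by ridge and the Lasso. Sparse interpolators can be much worse than dense ones [18], but our algorithm is not required to interpolate.

The third class approximates ridge models by sampling features, with a count governed by the rank or the effective dimension [14], [15]. These results are specific to the $\ell_2$ norm. We know of no earlier sparse learner that competes, for every covariance, with all symmetric regularizers or with all learners.

We borrow several tools. Bounding a learned model by constructing an interpolator comes from the study of benign overfitting [16], [17]. Locally maximal volumes come from rank-revealing factorizations [20]. Lemma 3 is a correlated version of Kashin's representation [22]. Theorem 2 combines a selection-bias bound in the spirit of [28] with Maurey's sampling argument [23].

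## 3 Notations

Each document has $m\ge2$ features and a grade in $\{0,\dots,4\}$. A *pair* consists of a query and two of its documents. We write $x\in\mathbb R^m$ for the difference of their feature vectors, and $y\in\{-1,0,1\}$ for the sign of the difference of their grades.

We use the squared hinge loss of [1], continued linearly on the left:
$$\phi(t)=\max(0,1-t)^2\ \ (t\ge-1),\qquad \phi(t)=-4t\ \ (t<-1).$$
This modified Huber loss is convex, nonincreasing and 4-Lipschitz. Its derivative is 2-Lipschitz, and
$$1-2t\le\phi(t)\le(1-t)^2. \tag{1}$$
The test loss is $L(w)=\mathbb E\,\phi(y\langle w,x\rangle)$. It is at most the squared hinge loss of $w$, and at least the squared hinge loss after score differences are clipped to $[-1,1]$. Our loss comparisons therefore also hold for the loss of [1], once our predictions are clipped.

When $y\in\{-1,1\}$, a *ranker* is any function $h$ from pairs to $[-1,1]$. Its advantage is $\mathrm{adv}(h)=\mathbb E[yh]$ and its ranking error is $\mathrm{err}(h)=(1-\mathrm{adv}(h))/2$. A vector $w$ stands for the ranker $\mathrm{sign}\langle w,x\rangle$, with $\mathrm{sign}\,0=0$. Table 1 lists the remaining notations.

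TABLE 1. List of Notations

| Notation | Meaning |
|---|---|
| $n$ | number of judgments given to the competitor |
| $A$, $B$ | our two samples, each of $N$ independent pairs |
| $\hat L$ | average loss on $B$ |
| $\Vert w\Vert_\Sigma$ | $(\mathbb E\langle w,x\rangle^2)^{1/2}$ |
| $\Vert w\Vert_A$, $\Vert w\Vert_B$ | the same quantity on $A$ and on $B$ |
| $e_j$, $a\circ x$ | coordinate vector, entrywise product |
| $C$ | a sufficiently large absolute constant |

## 4 Problem Statement

We make two comparisons, corresponding to the first and last experiments of [1].

The first is with other regularizers. A *symmetric regularizer* is a convex function $\Omega:\mathbb R^m\to[0,\infty)$ that vanishes exactly at $0$ and is invariant under permutations and sign changes of the coordinates. Examples are all $\ell_p$ norms with $p\ge1$, the ridge penalty, the elastic net and the sorted $\ell_1$ norms.

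The competitor's training set has $n$ graded documents, divided into lists by query. Call $u$ *exact* if, within each list, the score differences under $u$ equal the grade differences.

**Definition 1.** *A vector $w$ is a regularized fit if there is a symmetric regularizer $\Omega$ such that $\Omega(w)\le\Omega(u)$ for every exact $u$.*

Exact vectors have zero pairwise hinge, squared hinge, modified Huber and squared loss. Hence every minimizer of one of these losses plus $\lambda\Omega$, with $\lambda>0$, is a regularized fit. So are the constrained minimizers, with ties broken by $\Omega$, and the hard-margin solutions. The competitor may use all pairs in its lists.

**Model G.** Given the query $q$, the documents are independent draws from $\mathcal N(\mu_q,\Sigma/2)$, so that $x\sim\mathcal N(0,\Sigma)$. The means and $\Sigma$ are unknown and arbitrary. The grades may depend on the query and the documents in any way.

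The second comparison is with all learners. Here the target must be random, since a fixed target could be built into the competitor.

**Model R.** The true coefficients are $a\circ g$, where $a\in[0,\infty)^m$ is arbitrary and $g\sim\mathcal N(0,I)$ is independent of all queries and documents. Given $g$ and a pair, the label $y\in\{-1,1\}$ has mean $\psi_q(\langle a\circ g,x\rangle)$. Each $\psi_q:\mathbb R\to[-1,1]$ is odd and nondecreasing.

This covers noiseless, Bradley–Terry and Thurstone preferences. Averaging over $a$ covers spike-and-slab, Laplace, Student and all other Gaussian scale-mixture priors.

Consider a learner that knows everything except $g$ and receives $n$ judgments, possibly chosen adaptively. Once its coins and unlabeled data are fixed, it has at most $5^n$ possible outputs. Its expected error is therefore at least
$$\mathrm{OPT}_n=\inf_{|\mathcal H|\le5^n}\ \mathbb E_g\min_{h\in\mathcal H}\mathrm{err}(h),$$
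where $\mathcal H$ ranges over families of arbitrary rankers.

Our goal is to match the best regularized fit under Model G, and $\mathrm{OPT}_n$ under Model R.

## 5 Our Algorithm

### 5.1 Overview

The algorithm first chooses a small set of *anchor* features without looking at labels. It then charges each other feature only for the part that the anchors cannot predict. Finally, it runs a greedy iteration like that of FenchelRank. In Lines 1–3, ranks, distances and volumes of features refer to the vectors $e_j$ under $\|\cdot\|_A$.

**Algorithm 1.** Anchored FenchelRank

**Input:** unlabeled sample $A$, labeled sample $B$, group size $k\ge2$, accuracy $\epsilon\in(0,1)$, radius $r\ge1/\epsilon$.

1. Let $U_1=\{1,\dots,m\}$. While $U_i$ has rank at least $k$, choose a stable group $G_i\subseteq U_i$ and set $U_{i+1}=U_i\setminus G_i$. Let $b$ be the number of groups.
2. For each power of two $2^t\le b$, mark a group of smallest width among $G_1,\dots,G_{2^t}$. Let $J$ be a basis of the features in the marked groups and in $U_{b+1}$.
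3. Let $c_j$ be the vector supported on $J$ that is closest to $e_j$. Set $\omega_j=\|e_j-c_j\|_A$. If $\omega_j>0$, set $\tilde e_j=(e_j-c_j)/\omega_j$.
4. Starting from $w_0=0$, apply update (3) $T=\lceil3200r^2/\epsilon\rceil$ times. Return $w_T$.

### 5.2 Choosing the Anchors

The volume of a set of features is the square root of its Gram determinant. A *stable group* in $U_i$ is a $k$-subset of positive volume such that no exchange of one member for another element of $U_i$ more than doubles the volume. Greedy selection gives a volume within a factor $k!$ of the maximum [21]. At most $k\log_2k$ further exchanges thus produce a stable group.

The *width* $d_i$ of $G_i$ is the smallest distance from a member to the span of the other members. Let $D_i=\min(d_1,\dots,d_i)$.

**Lemma 1.** *We have $|J|\le k(1+\log_2m)$. Moreover, $\omega_j\le2D_{\lceil i/2\rceil}$ for $j\in G_i$, and $\omega_j=0$ for $j\in U_{b+1}$.*

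**Proof.** At most $\log_2m$ groups are marked, and $U_{b+1}$ has rank below $k$. This gives the first and last claims.

Let $l\in G_{i'}$ attain the width $d_{i'}$. Exchanging $l$ for $j\in U_{i'}$ multiplies the volume by the distance from $j$ to the span of $G_{i'}\setminus\{l\}$, divided by $d_{i'}$. So every $j\in U_{i'}$ is within $2d_{i'}$ of the span of $G_{i'}$.

Now let $j\in G_i$ with $2^t\le i<2^{t+1}$, and let $G_{i'}$ be the group marked for $2^t$. Since $i'\le i$, we have $j\in U_{i'}$. Hence $\omega_j\le2D_{2^t}\le2D_{\lceil i/2\rceil}$. □

### 5.3 Updating the Ranking Model

We minimize $H(w)=\hat L(w)+\epsilon^3\|w\|_B^2$ over the set
$$\mathcal C=\Big\{c+\sum_{j:\,\omega_j>0}\beta_j\tilde e_j:\ \mathrm{supp}(c)\subseteq J,\ \|c\|_B\le6r,\ \|\beta\|_1\le r\Big\}. \tag{2}$$
The second term of $H$ controls the size of the scores. We use the Frank–Wolfe update [24]
$$w_{t+1}=(1-\mu_t)w_t+\mu_t\arg\min_{v\in\mathcal C}\langle\nabla H(w_t),v\rangle,\qquad\mu_t=\frac2{t+2}. \tag{3}$$
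The best $c$ has a closed form, and the best $\beta$ has a single nonzero entry. Thus the algorithm takes polynomially many arithmetic operations, and $w_T$ uses at most $|J|+T$ original features.

We write $\|w\|_\omega=\sum_j\omega_j|w_j|$.

## 6 Theoretical Analysis

### 6.1 Comparison with Every Symmetric Regularizer

**Theorem 1.** *Assume Model G. Run Algorithm 1 with $k=100\lceil n+\ln m\rceil$, $r=\max(14400\sqrt n,1/\epsilon)$ and $N\ge Ck\ln^2m/\epsilon^4$. With probability at least $0.9$, every regularized fit $w$ on an independent training set of $n$ documents satisfies*
$$\|w\|_\omega\le14400\sqrt n\qquad\text{and}\qquad L(w_T)\le L(w)+8\epsilon .$$
*The model $w_T$ uses $O(k\ln m+n/\epsilon+1/\epsilon^3)$ features.*

The conclusion holds for all fits at once, so the regularizer and its parameter may be chosen with knowledge of the test distribution. The idea is that a model with a larger weighted norm would cost more, under every symmetric regularizer, than memorizing the training set.

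The proof uses three lemmas. The first collects published facts.

**Lemma 2.**

*(a) ([25]) The singular values of a $p\times l$ standard Gaussian matrix, $l\le p$, lie between $\sqrt p-\sqrt l-t$ and $\sqrt p+\sqrt l+t$. Each bound fails with probability at most $e^{-t^2/2}$.*

*(b) ([26]) The maximum of $M$ centered $\Lambda$-Lipschitz functions of a standard Gaussian vector has expectation at most $\Lambda\sqrt{2\ln M}$.*

*(c) (Symmetrization and contraction, [27]) For a fixed set $W$, a fixed function $R$ and independent random signs $\eta_i$,*
$$\mathbb E\sup_{w\in W}\big[L(w)-\hat L(w)-R(w)\big]\le\mathbb E\sup_{w\in W}\Big[\frac8N\sum_{i=1}^N\eta_i\langle w,x_i\rangle-R(w)\Big].$$

The next lemma shows that one group can fit any labels with uniformly small coefficients.

**Lemma 3.** *Let $k$ be a multiple of $100$. Let $Z$ have at most $k/100$ independent rows drawn from $\mathcal N(0,\Sigma_0)$ on $\mathbb R^k$. Suppose each coordinate has conditional standard deviation at least $d>0$ given the others. With probability at least $1-e^{-k/15}$, every system $Zu=f$ has a solution with $\|u\|_\infty\le300\|f\|_2/(dk)$.*

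**Proof.** By scaling, let $d=1$. The diagonal entries of $\Theta=\Sigma_0^{-1}$ are the inverse conditional variances, so $\mathrm{tr}\,\Theta\le k$. Put $l=k/100$. The eigenvectors of $\Theta$ with eigenvalue above $100$ span a space $E_0$ of dimension at most $l$. For a set $I$ of $l$ coordinates, let
$$E_I=E_0+\mathrm{span}\{\Theta^{1/2}e_j:j\in I\}.$$

The matrix $Y=Z\Theta^{1/2}$ is standard Gaussian. Apply Lemma 2(a), with $t=\sqrt k/2$, to its restriction to $E_I^\perp$. Except with probability $e^{-k/8}$, every unit vector $\alpha$ satisfies
$$\mathrm{dist}(Y^T\alpha,E_I)\ge(\sqrt{0.98}-0.1-0.5)\sqrt k\ge\sqrt k/3. \tag{4}$$
There are at most $(100e)^{k/100}$ sets $I$. So (4) holds for all of them with probability at least $1-e^{-k/15}$.

Let $z=Z^T\alpha$, and let $I$ index its $l$ entries of largest magnitude. The remaining entries form a vector $z'$ with $\|z'\|_2\le\|z\|_1/\sqrt l$. Since $Y^T\alpha=\Theta^{1/2}z$,
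$$\sqrt k/3\le\mathrm{dist}(\Theta^{1/2}z',E_0)\le10\|z'\|_2\le100\|z\|_1/\sqrt k .$$
Thus $\|Z^T\alpha\|_1\ge k/300$ for every unit $\alpha$. The left side is the support function of $\{Zu:\|u\|_\infty\le1\}$. This set therefore contains the Euclidean ball of radius $k/300$. □

The last lemma shows that the algorithm competes with the weighted $\ell_1$ ball.

**Lemma 4.** *Assume Model G. Run Lines 3–4 with any independent set $J$ of at most $k_0$ features, chosen using $A$ only. Let $s=k_0+T$, $p\in(0,1)$ and*
$$N\ge Cp^{-2}\big(s\ln m+k_0/\epsilon^4+r^2\ln m/\epsilon^2\big).$$
*With probability at least $1-p$:*

*(a) $\|w\|_A$ and $\|w\|_B$ are within a factor $2$ of $\|w\|_\Sigma$ for all $s$-sparse $w$;*

*(b) $L(w_T)\le L(v)+7\epsilon$ for all $v$ with $\|v\|_\omega\le r$ and $\|v\|_\Sigma\le1/\epsilon$.*

**Proof.** For (a), whiten the features in each possible support and apply Lemma 2(a) with $t=\sqrt N/4$. The total failure probability is at most $4m^se^{-N/32}$. From now on, fix a sample $A$ for which (a) holds. Then $\|\tilde e_j\|_\Sigma\le2$, and each feature with $\omega_j=0$ almost surely equals a combination of anchors.

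*Optimization.* Suppose (a) also holds for $B$. Let $v$ minimize $L$ subject to the constraints in (b). It does not depend on $B$. Its scores equal those of $c+\sum_j\beta_j\tilde e_j$, where $\beta_j=\omega_jv_j$ and $c$ is supported on $J$. We have $\|c\|_B\le2\|c\|_\Sigma\le2(1/\epsilon+2r)\le6r$, so we may take $v\in\mathcal C$.

Since $\|\tilde e_j\|_B\le4$, the set $\mathcal C$ has diameter at most $20r$ in $\|\cdot\|_B$. Also,
$$H(w+\Delta)\le H(w)+\langle\nabla H(w),\Delta\rangle+2\|\Delta\|_B^2 .$$
By convexity and (3), $\Delta_t=H(w_t)-H(v)$ satisfies $\Delta_{t+1}\le(1-\mu_t)\Delta_t+800r^2\mu_t^2$. Induction gives $\Delta_T\le3200r^2/(T+2)\le\epsilon$.

The loss of $v$ on one pair has variance at most $16/\epsilon^2$. By Chebyshev's inequality and Lemma 2(a), with probability at least $1-p/4$ we have $\hat L(v)\le L(v)+\epsilon$ and $\|v\|_B\le2/\epsilon$. Then
$$H(w_T)\le L(v)+6\epsilon. \tag{5}$$

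*Generalization.* Let $W$ be the set (2) without the bound on $c$. It depends only on $A$. Define
$$\Xi=\sup_{w\in W}\big[L(w)-\hat L(w)-\epsilon^3\|w\|_\Sigma^2/4\big].$$
Taking $w=0$ shows that $\Xi\ge0$.

The vector $z=N^{-1/2}\sum_i\eta_ix_i$ has law $\mathcal N(0,\Sigma)$. Let $\Pi$ be the $\Sigma$-orthogonal projection onto the vectors supported on $J$. For $w\in W$,
$$\langle w,z\rangle=\langle\Pi w,z\rangle+\sum_j\beta_j\langle(I-\Pi)\tilde e_j,z\rangle\le\|w\|_\Sigma\,\xi+r\max_j|\langle(I-\Pi)\tilde e_j,z\rangle| .$$
Here $\xi$ is the norm of a standard Gaussian vector of dimension at most $k_0$. Each variable in the maximum has variance at most $4$. Lemma 2(b) and (c), with maximization over the value of $\|w\|_\Sigma$, give
$$\mathbb E\,\Xi\le\frac{64k_0}{\epsilon^3N}+16r\sqrt{\frac{2\ln 2m}N}\le\frac{p\epsilon}4 .$$
So $\Xi\le\epsilon$ with probability at least $1-p/4$. Since $w_T$ is $s$-sparse, (a) gives $L(w_T)\le H(w_T)+\Xi$. Combining this with (5) proves (b). □

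The bound on $\|v\|_\Sigma$ costs little. For $0<\theta\le1$, we have $\phi(\theta t)\le\phi(t)+\mathbf 1\{0<\theta t<1\}$. A centered Gaussian with standard deviation $1/\epsilon$ falls in $(-1,1)$ with probability below $\epsilon$. Hence
$$L\big(v/(\epsilon\|v\|_\Sigma)\big)\le L(v)+\epsilon\qquad\text{whenever }\|v\|_\Sigma\ge1/\epsilon. \tag{6}$$

**Proof of Theorem 1.** Apply Lemma 4 with $p=0.01$ and $k_0=\lceil k(1+\log_2m)\rceil$.

Let $X$ be the competitor's $n\times m$ feature matrix and $\ell$ its vector of grades. Let the rows of $O$ be an orthonormal basis of the vectors in $\mathbb R^n$ that sum to zero on each list. Then $Z=\sqrt2\,OX$ has at most $n$ independent $\mathcal N(0,\Sigma)$ rows. The vector $f=\sqrt2\,O\ell$ has norm at most $3\sqrt n$, because every grade is within $2$ of the constant $2$. Any solution of $Zu=f$ is exact.

By Lemma 4(a), the group $G_i$ satisfies the hypothesis of Lemma 3 with $d=d_i/2$. The groups are independent of $Z$. Except with probability $me^{-k/15}<0.01$, each $G_i$ therefore supports an exact vector $u^{(i)}$ with
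$$\|u^{(i)}\|_\infty\le\frac{1800\sqrt n}{d_ik}. \tag{7}$$

Now let $w$ be a regularized fit for $\Omega$. Sort the numbers $|w_j|$ in decreasing order. Let $S_1\ge\dots\ge S_b$ be the sums of the first $b$ consecutive blocks of $k$ numbers, and put $Q=\sum_iS_id_i$. By Lemma 1 and the rearrangement inequality,
$$\|w\|_\omega\le2\sum_{i=1}^bS_iD_{\lceil i/2\rceil}\le4\sum_{i=1}^bS_iD_i\le4Q. \tag{8}$$

Suppose that $Q\ge3600\sqrt n$. The convex combination
$$u=\sum_{i=1}^b\frac{S_id_i}Q\,u^{(i)}$$
is exact. The groups are disjoint, so (7) gives $|2u_j|\le S_i/k$ for $j\in G_i$.

We can thus obtain $2u$ from $w$ by changing signs, permuting coordinates, averaging within blocks and shrinking coordinates. None of these operations increases $\Omega$, because averaging is a convex combination of permutations and shrinking is a convex combination of sign changes. Since $w\ne0$,
$$\Omega(u)\le\tfrac12\Omega(2u)\le\tfrac12\Omega(w)<\Omega(w).$$
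This contradicts Definition 1. Hence $Q<3600\sqrt n$, and (8) gives the norm bound.

The loss bound follows from Lemma 4(b) and (6). The number of features is at most $k_0+T$. □

### 6.2 Comparison with Every Learner

The next theorem concerns the ranking error itself. It needs no assumption on the distribution of the features.

**Theorem 2.** *Assume Model R. For every $n\ge1$ and $\epsilon\in(0,1)$, there is $s=O(n/\epsilon^8)$ such that*
$$\mathbb E_g\inf_{v\ s\text{-sparse}}\mathrm{err}(v)\le\mathrm{OPT}_n+\epsilon .$$

**Proof.** Fix $\gamma\in(0,1)$ and a family $\mathcal H$ of at most $5^n$ rankers. Write $\mathbb E_x$ for the expectation over a test pair. Let $u=a\circ x/\|a\circ x\|_2$, with $u=0$ if $a\circ x=0$. The mean label is $\tilde\psi(\langle g,u\rangle)$, where $\tilde\psi(t)=\psi_q(\|a\circ x\|_2\,t)$.

*Smoothing.* Let $\chi(t)$ be the average of $\tilde\psi$ on $[t-\gamma,t+\gamma]$. It is odd, nondecreasing and $(1/\gamma)$-Lipschitz. Since $\tilde\psi$ has total variation at most $2$, we have $\int|\chi-\tilde\psi|\le\gamma$. For $u\ne0$, the density of $\langle g,u\rangle$ is below $1/2$. Hence
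$$\mathbb E_g\sup_h\big|\mathrm{adv}(h)-\mathbb E_x[h\chi(\langle g,u\rangle)]\big|\le\gamma/2. \tag{9}$$

*The learnable directions.* The matrix $\Gamma=\mathbb E_xuu^T$ has trace at most $1$, and we may assume it is nonzero. Let $P$ project onto its eigenvectors with eigenvalue above $\theta=\gamma^4/n$. Then $\mathbb E\|Pg\|_2^2\le1/\theta$.

Let $M$ be the conditional expectation of $\chi(\langle g,u\rangle)$ given the pair and $Pg$. For a fixed pair, $M$ is an odd, nondecreasing, $(1/\gamma)$-Lipschitz function of $\langle Pg,u\rangle$. Thus
$$M\langle Pg,u\rangle\ge0,\qquad|M|\le\min\big(1,|\langle Pg,u\rangle|/\gamma\big). \tag{10}$$

For $\Delta$ in the kernel of $P$, we have $\mathbb E_x|\langle\Delta,u\rangle|\le\sqrt\theta\,\|\Delta\|_2$. So for fixed $h$ and $Pg$, the quantity $\mathbb E_x[h\chi(\langle g,u\rangle)]$ is a $(\sqrt\theta/\gamma)$-Lipschitz function of $(I-P)g$. Its mean is $\mathbb E_x[hM]\le\mathbb E_x|M|$. Since $(\sqrt\theta/\gamma)\sqrt{2n\ln5}\le2\gamma$, Lemma 2(b) and (9) give
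$$\mathbb E_g\max_{h\in\mathcal H}\mathrm{adv}(h)\le\mathbb E|M|+5\gamma/2. \tag{11}$$
On the other hand, (9) shows that any randomized ranker $h$ that depends on $g$ only through $Pg$ satisfies
$$\mathbb E\,\mathrm{adv}(h)\ge\mathbb E[hM]-\gamma/2. \tag{12}$$

*Sampling features.* Let $p_j=\Gamma_{jj}/\mathrm{tr}\,\Gamma$, and note that $(Pg)_j=0$ if $p_j=0$. Draw $s$ indices independently from this distribution. Let $\tilde g$ be the average of the corresponding vectors $(Pg)_je_j/p_j$. Its mean is $Pg$, and
$$\mathbb E\langle\tilde g-Pg,u\rangle^2\le\frac1s\,\mathbb E\sum_{j:\,p_j>0}\frac{(Pg)_j^2\,\Gamma_{jj}}{p_j}\le\frac1{\theta s}.$$

The model $a\circ\tilde g$ is $s$-sparse, and its ranker is $h=\mathrm{sign}\langle\tilde g,u\rangle$. By (10),
$$hM\ge|M|-2|\langle\tilde g-Pg,u\rangle|/\gamma .$$
For $s=\lceil n/\gamma^8\rceil$, this gives $\mathbb E[hM]\ge\mathbb E|M|-2\gamma$. By (11) and (12), the expected advantage of $h$ is at most $5\gamma$ below that of the best member of $\mathcal H$. Take $\gamma=2\epsilon/5$ and the infimum over $\mathcal H$. □

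### 6.3 Attaining the Optimal Error Efficiently

For Gaussian features, the error in Theorem 2 can be attained efficiently, and anchors are not needed. With $J=\emptyset$, the set (2) is an ordinary $\ell_1$ ball on standardized features.

**Theorem 3.** *Assume Models G and R. For every $n\ge1$ and $\epsilon\in(0,1)$, Lines 3–4 with $J=\emptyset$, followed by a thresholding step, return a model $\hat w$ with*
$$\mathbb E\,\mathrm{err}(\hat w)\le\mathrm{OPT}_n+\epsilon .$$
*The algorithm uses $n\ln m\cdot\mathrm{poly}(1/\epsilon)$ pairs and $n\cdot\mathrm{poly}(1/\epsilon)$ features. Its parameters depend only on $n$, $m$ and $\epsilon$.*

We first pass from the loss to the ranking error.

**Lemma 5.** *Let $x\sim\mathcal N(0,\Sigma)$ and $y\in\{-1,1\}$. Suppose $\mathbb E[y\mid x]$ is an odd nondecreasing function of $\langle w^*,x\rangle$. Suppose also that $L(w)\le L(tv)+\eta$ for all real $t$, where $0\le\eta\le1$. Put $\sigma=\|w\|_\Sigma$. Then $\mathrm{adv}(v)\le C\sqrt{\sigma+\eta}$ and, if $\sigma>0$,*
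$$\mathrm{adv}(v)-\mathrm{adv}(w)\le C\sqrt\eta/\min(\sigma,1).$$

**Proof.** Let $\rho(v)$ be the correlation of $\langle v,x\rangle$ with $\langle w^*,x\rangle$. Let $\kappa(v)=\mathbb E[y\langle v,x\rangle]/\|v\|_\Sigma$. Both are taken to be $0$ in degenerate cases.

If $\rho(v)\ge0$, the conditional mean of $y$ given $\langle v,x\rangle$ is odd and nondecreasing. Its absolute value is then positively correlated with $|\langle v,x\rangle|$. Therefore
$$0\le\mathrm{adv}(v)\le\sqrt{\pi/2}\,\kappa(v). \tag{13}$$
Replacing $v$ by $-v$ if necessary, we may assume $\rho(v)\ge0$.

By (1), $L(w)\ge1-2\sigma\kappa(w)$ and $\inf_tL(tv)\le1-\kappa(v)^2$. Hence
$$\kappa(v)^2\le2\sigma\kappa(w)+\eta. \tag{14}$$
Since $\kappa(w)\le1$, the first claim follows. For the second, we consider three cases.

If $\rho(w)\le0$, then (14) gives $\kappa(v)\le\sqrt\eta$ and $|\kappa(w)|\le\eta/(2\sigma)$. Apply (13) to $v$ and to $-w$.

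If $\rho(w)>0$ and $\rho(w)\ge\rho(v)$, the standardized score of $v$ has the same joint law with $y$ as a multiple of the score of $w$ plus independent noise. The sign of the score of $w$ is an optimal prediction from that score and the noise. So $\mathrm{adv}(v)\le\mathrm{adv}(w)$.

Otherwise, $\lambda=\rho(w)/\rho(v)$ lies in $(0,1)$. Put $\tau=\sqrt{1-\lambda^2}$ and $z=\langle v,x\rangle/\|v\|_\Sigma$. Let $\zeta$ be an independent standard Gaussian. Then $(y,\langle w,x\rangle)$ has the law of $(y,\sigma(\lambda z+\tau\zeta))$. Consequently,
$$\mathrm{adv}(v)-\mathrm{adv}(w)\le\tfrac2\pi\arcsin\tau\le\tau .$$
With $t=y\sigma\lambda z$ and $h=\sigma\tau|\zeta|$, the hypothesis gives
$$\eta\ge\tfrac12\,\mathbb E\big[\phi(t+h)+\phi(t-h)-2\phi(t)\big].$$
The bracket is nonnegative and convex in $h$. It equals $2h^2$ when $|t|\le1/2$ and $h\le1/2$. So it is at least $\min(2h^2,h)$ whenever $|t|\le1/2$. The event $\{|t|\le1/2,\ |\zeta|\ge1\}$ has probability at least $\min(1,1/\sigma)/C$. Thus $\tau^2\min(\sigma,1)^2\le C\eta$, as required. □

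**Proof of Theorem 3.** We keep the notation from the proof of Theorem 2. By rescaling $a$ and the links, we may assume $\sum_ja_j^2\Sigma_{jj}=1$. (If the sum is zero, every ranker has error $1/2$.) Let $v=a\circ Pg$, and let $\mathcal G$ be the event that
$$\|Pg\|_2^2\le1/(\gamma\theta)\quad\text{and}\quad\|v\|_\Sigma\ge\gamma^3 .$$

The variable $\|a\circ x\|_2^2$ is a weighted average of squared standard Gaussians. If it is at most $\gamma^2$, then squares carrying half the weight are at most $2\gamma^2$. By Markov's inequality, this has probability at most $3\gamma$.

When $\|v\|_\Sigma<\gamma^3$, (10) therefore gives $\mathbb E_x|M|\le3\gamma+\|v\|_\Sigma/\gamma^2\le4\gamma$. The first condition of $\mathcal G$ fails with probability at most $\gamma$. Let $v'=v$ on $\mathcal G$ and $v'=0$ otherwise. By (10)–(12),
$$\mathbb E\,\mathrm{adv}(v')\ge\mathbb E|M|-11\gamma/2\ge\mathbb E\max_{h\in\mathcal H}\mathrm{adv}(h)-8\gamma. \tag{15}$$

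Fix $g$. Apply Lemma 4 with accuracy $\delta=\gamma^6$, failure probability $\gamma$, and radius $r=2/(\delta\gamma^3\sqrt{\gamma\theta})$. On its event, $\omega_j\le2\sqrt{\Sigma_{jj}}$. The Cauchy–Schwarz inequality then gives $\|v\|_\omega\le2\|Pg\|_2$.

Every multiple of $v'$ with $\Sigma$-norm at most $1/\delta$ thus has weighted norm at most $r$. By Lemma 4(b) and (6),
$$L(w_T)\le L(tv')+8\gamma^6\quad\text{for all real }t .$$

Return $\hat w=0$ if $\|w_T\|_B<\gamma^2$, and $\hat w=w_T$ otherwise. In the first case $\|w_T\|_\Sigma\le2\gamma^2$, and in the second $\|w_T\|_\Sigma\ge\gamma^2/2$. Since $x$ is independent of the query, Lemma 5 applies with the averaged link. In both cases it gives $\mathrm{adv}(\hat w)\ge\mathrm{adv}(v')-O(\gamma)$.

The failure event costs at most $2\gamma$ in expectation. Combine this with (15), and take $\gamma$ to be a small constant times $\epsilon$. Since $r^2=n\cdot\mathrm{poly}(1/\epsilon)$, Lemma 4 gives the stated sizes. □

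## 7 Discussions

Ng [5] showed that choosing $\ell_1$ over $\ell_2$ can reduce the sample size from order $m$ to order $\ln m$. Our results bound the loss in the other direction. At fixed accuracy, the sparse learner gives up only a power of $\ln m$, whether or not a few strong features exist. This offers an explanation for the stable performance reported in [1].

The number of features cannot be sublinear in $n$. Take $\Sigma=I$ and $y=\mathrm{sign}\sum_jx_j$. An $\ell_2$ constrained fit reaches any fixed positive loss from $O(m)$ pairs, by Lemma 2(c). A model on half the features has correlation at most $1/\sqrt2$ with the true score. Its error and its loss are therefore at least $1/4$.

The results have limits. The two efficient guarantees assume Gaussian features, and only Theorem 2 is distribution-free. The comparisons are additive and allow the sparse learner a larger sample. The constants and the powers of $1/\epsilon$ are large, and we report no experiments.

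## 8 Separating Examples

### 8.1 Comparing with the Ordinary $\ell_1$ Penalty

Standardizing the features is not enough for Theorem 1. The ordinary $\ell_1$ penalty can need on the order of $\sqrt m$ pairs where $\ell_2$ needs a constant number.

**Proposition 1.** *For every $N$ and $\epsilon\in(0,1)$, there is an instance of Model G with $m=O(N^2/\epsilon^2)$ unit-variance features on which each of the following holds with probability at least $0.9$.*

*(a) Every $\ell_1$ penalized fit on $N$ pairs has $L\ge0.9$.*

*(b) An $\ell_2$ constrained fit on $O(1/\epsilon^4)$ pairs has $L\le2\epsilon$.*

**Proof.** Let $p=100N$, $\delta=1/(6000\sqrt N)$ and $M=\lceil p/(\epsilon\delta)^2\rceil$. Let $z,z_0,\zeta_1,\dots,\zeta_p$ be independent standard Gaussians. Use lists of two documents with $y=\mathrm{sign}\,z$. The features are the $\zeta_j$ together with $M$ copies of each of $\sqrt{1-\delta^2}\,z_0\pm\delta z$.

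(a) By Lemma 3, with probability at least $0.9$ the $\zeta_j$ fit all $N$ labels with $\ell_1$ norm at most $300\sqrt N$. Every $\ell_1$ penalized fit then obeys the same bound. The coefficient of $z$ in its score is at most $1/20$ in magnitude, and (1) gives $L\ge0.9$.

(b) Use the radius $1/(\epsilon\delta\sqrt{2M})$. Every feasible score has the form $tz+cz_0+\langle\beta,\zeta\rangle$, with $|t|\le1/\epsilon$ and $\|\beta\|_2\le1/\sqrt p$. The score $z/\epsilon$ is feasible and has loss at most $\epsilon$.

Take $C/\epsilon^4$ pairs. With probability at least $0.99$, both averages of $\max(0,\pm yz_0)$ exceed $1/4$, and the average of $|z|/\epsilon+\|\zeta\|_2/\sqrt p$ is at most $3/\epsilon$. The minimizer has training loss at most $1$, and $\phi(t)\ge\max(0,-t)$. Hence it has $|c|\le16/\epsilon$.

On this bounded class, Lemma 2(c) and Markov's inequality bound the test loss minus the training loss by $\epsilon/2$ with probability at least $0.95$. By Chebyshev's inequality, the training loss of $z/\epsilon$ is at most $3\epsilon/2$ with probability at least $0.99$. The claim follows. □

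### 8.2 Ranking Error for a Fixed Target

Theorem 1 cannot be stated for the ranking error, and Theorem 2 cannot be stated for fixed coefficients. A model with tiny scores may rank well while its loss remains large. The same effect separates classification from regression in [19].

**Proposition 2.** *For every $s$ and $\epsilon>0$, there is an instance of Model G on which every $s$-sparse model has error at least $1/2-\epsilon$. On the same instance, the $\ell_2$ penalized fit on one pair has expected error at most $\epsilon$.*

**Proof.** Let $x_j=\gamma z+\zeta_j$, with independent standard Gaussians $z,\zeta_j$ and $\gamma=\epsilon/\sqrt s$. Let $y=\mathrm{sign}\sum_jx_j$. As $m\to\infty$, this label equals $\mathrm{sign}\,z$ with probability tending to one.

An $s$-sparse score has correlation at most $\gamma\sqrt s=\epsilon$ with $z$. Its error against $\mathrm{sign}\,z$ is therefore at least $1/2-\epsilon/2$.

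The fit with penalty $\lambda\|w\|_2^2$ on one pair $(x',y')$ is a positive multiple of $w=y'x'$. Almost surely, $\sum_jw_j$ grows linearly in $m$, while $\|w\|_2=O(\sqrt m)$. The correlation of its score with $z$ thus tends to one. Take $m$ large enough. □

## 9 Conclusion

We asked whether a sparse ranker can keep up with dense ones when the target is not assumed to be sparse. For Gaussian features and arbitrary labels, every symmetrically regularized model lies in a single weighted $\ell_1$ ball of radius $O(\sqrt n)$, and a greedy algorithm competes with that ball. For random coefficients, sparse linear models match the ranking error of every learner under every feature distribution. In both settings, the amount of supervision bounds the number of features worth using. Whether the second guarantee can be attained efficiently without the Gaussian assumption remains open.
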